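# Optional participation and the spatial dominance of cooperation in public good games with high returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Institutional penalties of intermediate size make both cooperation and defection stable in a public good game. If participation is optional, random perturbations can lead a well-mixed population to cooperation under any such penalty (Sasaki 2013, arXiv:1302.6742). Here we ask what opting out achieves when equilibrium selection is left to deterministic spatial spread. We let all strategies diffuse at the same rate, and we let participants quit spontaneously at a small positive rate, which may be exponentially small in the return on investment. We take this return to be large and fix the fraction $q$ of cooperators at which cooperating breaks even. In this limit, we find the exact penalty above which cooperation is spatially dominant. It is given by the classical equal-area rule with all frequencies below $q$ deleted. Above the threshold, a large patch of cooperators takes over whatever surrounds it. Below the threshold, arbitrarily large patches can vanish. The threshold is strictly lower than under compulsory participation, but it does not tend to zero with increasing group size unless $q$ tends to one.

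**Keywords** evolutionary game theory · public good games · punishment · equilibrium selection · reaction–diffusion · obstacle problem

## 1 Introduction

Joint enterprises invite freeloading, and institutions commonly respond with penalties. A moderate penalty is enough to maintain cooperation but not to establish it. The population then faces a coordination problem, with full cooperation and full defection both stable.

An option to stay out of the enterprise offers a way around this problem [1]. Sasaki *et al.* [2] combined this option with institutional punishment, and Sasaki [3] classified the resulting replicator dynamics. For every bi-stable penalty, a defecting population abandons the game, and small random perturbations can then restart it with cooperators. The perturbations are essential. In the deterministic dynamics, opting out never rescues a share of cooperators that would have declined under compulsory participation.

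Spatial spread is another means of equilibrium selection, which is mentioned but not pursued in [3]. Hofbauer [4] calls an equilibrium *spatially dominant* if, once established on a large enough region, it spreads under the reaction–diffusion dynamics (see also [5]). For two strategies, the winner is decided by the sign of the integral of the reaction term [6,7]. Public good games with loners or empty sites have been studied on lattices [8] and in continuous space [9,10], where variation in density can help cooperators. To our knowledge, it has not been asked whether opting out makes cooperation spatially dominant in the model of [2,3].

The closest mathematical results come from population genetics. Bi-stable fronts are pushed toward regions of low density [11]. If the density is a prescribed positive function $h$ of the frequency, a front with reaction term $g$ moves according to the sign of $\int gh^4$ [12]. This description has been derived from two-species systems near carrying capacity, over finite times [13]. For a gene drive model in which the density can collapse, the direction of propagation was determined in part of the parameter space [14]. In our game the density of participants does collapse, and it is not a function of their composition. Moreover, defectors prey on cooperators, so the usual comparison principle for systems does not apply.

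Here we determine the threshold for spatial dominance in the limit of high returns, with equal diffusion rates and a small positive rate of spontaneous exit. Let $g$ be the reaction term of the compulsory game, and let $q$ be the fixed break-even fraction of cooperators. We prove, in every dimension, that the compulsory criterion $\int_0^1g>0$ is replaced by $\int_q^1g>0$. Taking for $h$ the indicator of $(q,1]$ in the formula of [12] suggests this rule. The work lies in controlling the full system for all time. When $g(q)<0$, and for Lipschitz initial states with almost full participation, we also identify the limiting dynamics as an obstacle problem and obtain the speed of the front.

## 2 Model

### 2.1 Social dilemmas in space

We use the game with punishment from [2,3]. Groups of $n\ge2$ players are sampled from the local population. If $m\ge2$ of them are willing to participate, each of these pays a fee $\sigma$. A cooperator also pays $c$ and provides a benefit $rc$, which is divided among the other $m-1$ participants. A total penalty $m\delta$ is divided among the defectors. Non-participants and lone participants receive 0. We consider the bi-stable range
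$$\delta_-=c/n<\delta<\delta_+=c .$$

Let $x,y,z$ be the frequencies of cooperators, defectors, and non-participants at position $\xi\in\mathbb R^d$ and time $t$. We write $p=x+y=1-z$ for the participation level and $f=x/p$ for the share of cooperators among participants. With $\mathcal L=\partial_t-\nabla^2$, the dynamics are
$$\mathcal Lx=x(P_{\rm C}-\bar P-\mu),\qquad \mathcal Ly=y(P_{\rm D}-\bar P-\mu),\qquad \mathcal Lz=-z\bar P+\mu p, \tag{1}$$
where $\bar P=xP_{\rm C}+yP_{\rm D}$. Initial states are uniformly continuous maps into the simplex. The simplex is invariant, and solutions are global and smooth for $t>0$.

The parameter $\mu>0$ is the rate at which participants quit spontaneously. Quitting never creates a cooperator, and in a well-mixed population it does not enter the equation for $f$. Its role is to keep the option available. For $\mu=0$, the states with $z\equiv0$ would be invariant, and opting out could not lower the threshold for spatial dominance.

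### 2.2 Pay-offs

We put
$$\lambda=rc,\qquad q=\frac{c+\sigma}{rc},\qquad w=x-qp,\qquad S=1+z+\dots+z^{n-2}.$$
Note that $|w|\le p$ and $1\le S\le n$. The number $q$ is denoted by $f_{\rm Q(p)}$ in [3]. By Sect. 2.2 of [3],
$$P_{\rm C}=\lambda Sw,\qquad \Gamma:=P_{\rm C}-P_{\rm D}=-(c-\delta)Sp+\delta x\sum_{i=0}^{n-2}(1-y)^i. \tag{2}$$
Thus cooperating pays more than staying out exactly when $f>q$, and $\Gamma$ does not depend on $r$ or $\sigma$.

A participant finds a co-player with probability $Sp=1-z^{n-1}$. In a game of $m\le n$ participants, a defector expects the penalty $\delta(1+f+\dots+f^{m-1})$. Hence
$$\Gamma\le Sp\,G(f),\qquad G(f):=\delta(1+f+\dots+f^{n-1})-c, \tag{3}$$
with equality for $z=0$. The increasing function $G$ has a unique zero $x_{\rm R}\in(0,1)$. Substituting Eq. (2) into Eq. (1) gives
$$\mathcal Ly=y\,[\lambda Szw-\mu-(1-y)\Gamma],\qquad \mathcal Lz=-\mathcal Lp=-z(\lambda Spw-y\Gamma)+\mu p. \tag{4}$$

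### 2.3 High returns

We fix $n,c,\delta,d$ and $q\in(0,1)$, so that $\sigma=(rq-1)c$, and we vary $r$ and $\mu$ subject to
$$e^{-\varepsilon r}\le\mu\le\varepsilon. \tag{5}$$
As $\varepsilon\to0$, this forces $r\to\infty$ and $\mu\to0$. After rescaling time and space, this is the limit in which contributions and penalties are small compared with benefits and fees.

The phrase "for small $\varepsilon$" means for all $(r,\mu)$ satisfying Eq. (5), with $\varepsilon$ below a bound that depends only on the fixed parameters and on the constants named in the statement. The bound never depends on the solution or on the time horizon.

We denote by ${\rm N}$ the equilibrium $z=1$. The cooperative equilibrium is ${\rm C}_\mu=(1-z_\mu,0,z_\mu)$, where $z_\mu$ is the unique root in $(0,1/2)$ of
$$\lambda(1-q)\,z(1-z^{n-1})=\mu. \tag{6}$$
In particular, $\lambda z_\mu\le2\mu/(1-q)$. Following [4], we call ${\rm C}_\mu$ *spatially dominant* if there are $\alpha,R>0$ such that every solution starting within $\alpha$ of ${\rm C}_\mu$ on the ball $B_R$ converges to ${\rm C}_\mu$ locally uniformly.

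We call an initial state *$\Lambda$-regular*, for $\Lambda\ge1$, if
$$(x,y,z)=\big((1-z_0)f_0,\ (1-z_0)(1-f_0),\ z_0\big), \tag{7}$$
where $z_0\in[0,z_\mu]$ is constant and $f_0:\mathbb R^d\to[0,1]$ is $\Lambda$-Lipschitz. The case $z_0=0$ describes a population in which participation has just been made optional.

## 3 Results

### 3.1 Coordination and the equal-area rule

Under compulsory participation, the dynamics reduce to
$$\mathcal Lx=g(x),\qquad g(x)=x(1-x)G(x). \tag{8}$$
Cooperation is spatially dominant if $\int_0^1g>0$, and defection is spatially dominant if $\int_0^1g<0$ [4,6,7]. The sign changes at
$$\delta_0=\frac{(n+2)c}{3n}.$$
The truncated integral $\int_q^1g$ has the sign of $\delta-\delta_*$, where
$$\delta_*=c\,\frac{\int_q^1u(1-u)\,du}{\int_q^1u(1-u^n)\,du}=\frac{(n+2)(1-q)^2(1+2q)}{3\,[\,n-(n+2)q^2+2q^{n+2}\,]}\;c. \tag{9}$$
We also use the threshold $\delta_{\rm p}=c/(1+q+\dots+q^{n-1})$ of [3]. The condition $\delta<\delta_{\rm p}$ is equivalent to $q<x_{\rm R}$.

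The ratio $c/\delta_*$ is the mean of the increasing function $1+u+\dots+u^{n-1}$ over $[q,1]$, with weight $u(1-u)$. Hence $\delta_*$ decreases strictly from $\delta_0$ to $\delta_-$ as $q$ goes from 0 to 1, and
$$\delta_-<\delta_*<\min\{\delta_0,\delta_{\rm p}\},\qquad \frac{1-q}{3}<\frac{\delta_*}{c}<\frac1n+1-q. \tag{10}$$
The lower bound on $\delta_*/c$ follows by dropping $u^n$ in Eq. (9). The upper bound follows from $\delta_*<\delta_{\rm p}$ and $q^n\le1/(1+n(1-q))$.

To describe fronts, we take $a\in(0,x_{\rm R})$ and consider
$$U''=sU'-g(U),\qquad U(0)=a,\qquad U'(0)=0. \tag{11}$$
Initially $U$ increases. We say that it *overshoots* if it reaches 1 before $U'$ vanishes again, and that it *turns* if $U'$ vanishes again before $U$ reaches 1.

**Lemma 1.** *There is a unique $s=s(a)$ for which $U$ increases on $(0,\infty)$ and tends to 1. The function $s(a)$ is continuous and has the sign of $\int_a^1g$. For $s>s(a)$, $U$ overshoots. For $s<s(a)$ close to $s(a)$, $U$ turns, at a height that tends to 1 as $s\uparrow s(a)$.*

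The proof is a shooting argument, given in Appendix A.

### 3.2 Non-participation as an obstacle

We now reduce Eq. (1) to scalar inequalities. For $\theta\in[0,1]$, let
$$u_\theta=x+\theta z=\theta+(x-\theta p),\qquad u=u_q=q+w.$$
Thus $u$ counts each non-participant as a fraction $q$ of a cooperator. Equations (1), (2), and (4) give
$$\mathcal Lu_\theta=(u_\theta-\theta)(\lambda Szw-\mu)+u_\theta\,y\Gamma. \tag{12}$$
The point $(x,y)$ is within $z$ of $(u_\theta,1-u_\theta)$ in each coordinate. Hence there is $K=K(n,c,\delta)\ge1$ such that $|g|,|g'|\le K$ on $[0,1]$ and
$$|\Gamma|\le Kp,\qquad |u_\theta\,y\Gamma-g(u_\theta)|\le Kz. \tag{13}$$
For $\theta=q$, the large term in Eq. (12) is $\lambda Szw^2\ge0$. Therefore
$$\mathcal Lu\ge g(u)+z(\lambda w^2-K)-\mu,\qquad \mathcal Lu\ge-2K. \tag{14}$$
If $E_t$ denotes the heat semigroup, the second inequality implies
$$w(\cdot,t+h)\ge E_hw(\cdot,t)-2Kh. \tag{15}$$

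We repeatedly use the following standard form of the maximum principle. If $\psi$ is continuous and $\mathcal L\psi\le M\psi$ in the sense of distributions on the open set $\{\psi>0\}$, then $e^{-Mt}\psi_+$ is a subsolution of the heat equation. In particular, a bounded $\psi$ that is nonpositive at one time remains so. We write
$$Q_\rho(\xi_0,t_0)=\overline{B}_\rho(\xi_0)\times[\max\{t_0-\rho^2,0\},\,t_0].$$

We start by proving that $u$ cannot stay appreciably below $q$.

**Lemma 2.** *Let $\eta\in(0,1)$. For small $\varepsilon$, every solution satisfies $w\ge-\eta$ for all $t\ge\eta$.*

*Proof.* For large $\lambda$, Eq. (4) gives $\mathcal Lz\ge\mu-n\lambda z$. Hence $z\ge\mu/(2n\lambda)$ for $t\ge1/\lambda$. By Eq. (5), $\lambda^{-1}\log z\to0$ as $\varepsilon\to0$, uniformly for these times.

Choose $M$ with $M\eta^2/4=2K+1+4/\eta$, and put $W=w+M\lambda^{-1}\log z$. For small $\varepsilon$, we have $w-\eta/4\le W\le w$ for $t\ge1/\lambda$. Moreover,
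$$\mathcal L\log z=\frac{\mathcal Lz}{z}+\frac{|\nabla z|^2}{z^2}\ge-\lambda Spw-K.$$
Where $W<-3\eta/4$, we have $w<-\eta/2$ and hence $-Spw\ge w^2\ge\eta^2/4$. At such points, if $\lambda\ge MK$,
$$\mathcal LW\ge-2K+M\eta^2/4-MK/\lambda\ge4/\eta.$$
The maximum principle yields $W\ge\min\{-3\eta/4,\ -2+4(t-1/\lambda)/\eta\}$ for $t\ge1/\lambda$. This proves the claim once $1/\lambda\le\eta/2$. ∎

Next we show that non-participants are absent from regions where cooperating is profitable.

**Lemma 3.** *Let $a,\rho,\eta>0$. For small $\varepsilon$, if $w\ge a$ on $Q_\rho(\xi_0,t_0)$, and either $t_0\ge\rho^2$ or $z(\cdot,0)\le z_\mu$, then $\lambda z(\xi_0,t_0)\le\eta$.*

*Proof.* On the cylinder we have $p\ge w\ge a$. For large $\lambda$, Eq. (4) then gives $\mathcal Lz+k^2z\le\mu$ with $k^2=\lambda a^2/2$. The function
$$Z=\frac{\mu}{k^2}+z_\mu+e^{-k^2(t-t_0+\rho^2)}+\sum_{i=1}^d\frac{\cosh k(\xi_i-\xi_{0,i})}{\cosh(k\rho/\sqrt d)}$$
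satisfies $\mathcal LZ+k^2Z\ge\mu$, and $Z\ge z$ on the parabolic boundary. Hence $z\le Z$ on the cylinder. Finally, $\lambda Z(\xi_0,t_0)\to0$ as $\varepsilon\to0$. ∎

### 3.3 Absence of sharp edges

Upper bounds on cooperation are harder to obtain. If a profitable population borders directly on non-participants, the term $\lambda Szw^2$ is large and drives a fast invasion. We prove that a regular initial state never develops such an edge.

**Lemma 4.** *Let $q<\theta<x_{\rm R}$, $\Lambda\ge1$, and $\eta>0$. For small $\varepsilon$, every solution with a $\Lambda$-regular initial state satisfies, for all $t\ge0$,*
$$\lambda z\le\eta\quad\text{wherever}\quad v:=x-\theta p>0.$$

*Proof.* Put $A=\theta-q$ and $\gamma=-g(\theta)/2>0$. We may assume $\eta\le1/2$, $(n+K)\eta\le\gamma$, $\lambda\ge1$, and $\lambda z_\mu\le\eta/2$. At a point where $v>0$ and $\lambda z\le\eta$, Eqs. (12) and (13) give
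$$\mathcal Lv\le g(\theta+v)+(n+K)\eta\le Kv-\gamma,\qquad w=v+Ap\ge A/2. \tag{16}$$
Suppose that the asserted bound holds for $t\le T$, and let $v(\xi_0,t_0)>0$ with $t_0\le T$. In Steps 1–3 we show that $\lambda z(\xi_0,t_0)\le\eta/2$ for small $\varepsilon$, independently of $T$. All cylinders in these steps are based at $(\xi_0,t_0)$.

*Step 1: growth of $v$.* This is the usual nondegeneracy argument for obstacle problems [15]. For $t\le t_0$, let $V=e^{K(t_0-t)}v_+$ and $V^*(\rho)=\max_{Q_\rho}V$. By Eq. (16), $\mathcal LV\le-\gamma$ on $\{V>0\}$, so $V$ is a subsolution of the heat equation.

Put $\gamma_1=\gamma/(2d+1)$ and $\psi=\gamma_1(|\xi-\xi_0|^2+t_0-t)$, so that $\mathcal L\psi=-\gamma$. Then $(V-\psi)_+$ is also a subsolution. It is positive at $(\xi_0,t_0)$, and hence somewhere on the parabolic boundary of $Q_\rho$. Thus
$$V^*(\rho)\ge\gamma_1\rho^2\quad\text{if } \rho^2\le t_0,\ \text{ or if } v(\cdot,0)\le0\text{ on }\overline B_\rho(\xi_0). \tag{17}$$

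*Step 2: early times.* Let $\rho_0=A/(4\Lambda)$, and suppose $t_0\le\tau$, where $\tau\in(0,1)$ is a small constant fixed in this step.

If $f_0(\xi_0)\le q+A/2$, then $V(\cdot,0)=0$ on $B_{2\rho_0}(\xi_0)$. Since $V(\cdot,t)\le E_tV(\cdot,0)$ and $V(\cdot,0)\le e^K$, a small enough $\tau$ gives $V^*(\rho_0)<\gamma_1\rho_0^2$. This contradicts Eq. (17).

Hence $f_0(\xi_0)>q+A/2$. By Eq. (15) and the Lipschitz bound, on $Q_{\rho_0}$ we have
$$w\ge(1-z_0)\big(A/4-\Lambda\sqrt{2d\tau}\big)-2K\tau\ge A/16,$$
again for small enough $\tau$. Lemma 3 now gives $\lambda z(\xi_0,t_0)\le\eta/2$.

*Step 3: later times.* Let $t_0>\tau$. We use the mean value inequality for nonnegative subsolutions of the heat equation [16]: there is $M_d\ge1$ such that, for $4\rho^2<t_0$, $V^*(\rho)$ is at most $M_d$ times the mean of $V$ over $Q_{2\rho}$.

Put $\beta=1/(16M_d)$. By scaling, there is $\beta'=\beta'(d)>0$ such that
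$$E_h\mathbf 1_F\ge\beta'\ \text{ on }\overline B_\rho(\xi_0)\quad\text{if}\quad F\subset B_{2\rho}(\xi_0),\quad |F|\ge\beta|B_{2\rho}|,\quad 3\beta\rho^2\le h\le4\rho^2.$$
Fix $\rho_1\le\sqrt\tau/2$ with $2K\rho_1^2\le\beta'A/8$, and then fix an integer $J$ with $8^{-J}e^K<\gamma_14^{-J}\rho_1^2$. Since $V^*(\rho_1)\le e^K$, Eq. (17) shows that some $\rho=2^{-j}\rho_1$ with $1\le j\le J$ satisfies
$$V^*(2\rho)\le8V^*(\rho).$$
By the mean value inequality, $\{v>0\}$ fills at least a fraction $1/(8M_d)=2\beta$ of $Q_{2\rho}$. So at some time $t_1\in[t_0-4\rho^2,\,t_0-4\beta\rho^2]$, it fills at least a fraction $\beta$ of $B_{2\rho}(\xi_0)$.

On this part of the ball, $w(\cdot,t_1)\ge A/2$ by Eq. (16). Since $t_1\ge3\tau/4$, Lemma 2 gives $w(\cdot,t_1)\ge-\beta'A/8$ everywhere. Equation (15) now yields
$$w\ge\beta'A/2-\beta'A/8-8K\rho^2\ge\beta'A/4\quad\text{on }Q_{\sqrt\beta\rho}.$$
Lemma 3, with the fixed radius $\sqrt\beta\,2^{-J}\rho_1$, gives $\lambda z(\xi_0,t_0)\le\eta/2$.

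*Step 4: continuation.* Fix $r$ and $\mu$. Let $T$ be the supremum of the times up to which the asserted bound holds for all $\Lambda$-regular initial states. By continuity, it holds for $t\le T$.

Suppose $T<\infty$. Then there are solutions that violate the bound at points $(\xi_j,t_j)$ with $t_j\downarrow T$. We translate $\xi_j$ to the origin. The $\Lambda$-regular states are compact under locally uniform convergence, and solutions depend continuously on them. In the limit we obtain a solution with a $\Lambda$-regular initial state such that
$$v(0,T)\ge0,\qquad \lambda z(0,T)\ge\eta.$$
In particular $T>0$. By Steps 1–3, $(0,T)$ is not in the closure of $\{v>0,\ t\le T\}$. Hence $v(0,T)=0$ and $v\le0$ on some $Q_\rho(0,T)$, which implies $\mathcal Lv\ge0$ at $(0,T)$.

On the other hand, $p>0$ everywhere by Eq. (4), and $f=\theta$ at this point. Equations (3) and (12) then give $\mathcal Lv=\theta y\Gamma<0$, a contradiction. ∎

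### 3.4 The equilibria ${\rm N}$ and ${\rm C}_\mu$

We next show that bounds on the composition determine the final state. A solution is *entire* if it is defined for all $t\in\mathbb R$.

**Lemma 5.** *(i) Let $q<\theta<x_{\rm R}$. For small $\varepsilon$, if $x\le\theta p$ everywhere at some time, then $p\to0$ uniformly, at a rate independent of the solution. In particular, ${\rm N}$ is the only entire solution with $x\le\theta p$.*

*(ii) Let $\max\{q,x_{\rm R}\}<u_1<1$. For small $\varepsilon$, ${\rm C}_\mu$ is the only entire solution with $u\ge u_1$.*

*Proof.* (i) Below, $M$ denotes constants that may depend on $\lambda$. Where $v=x-\theta p>0$, Eq. (3) gives $\Gamma\le Sp\,(G(f)-G(\theta))\le Mv$. By Eq. (12) and the maximum principle, the inequality $x\le\theta p$ persists. Consequently $\Gamma\le-|G(\theta)|\,p$ and $y\ge(1-\theta)p$ from that time on, which we take to be $t=0$.

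Put $\gamma_2=q(1-\theta)|G(\theta)|/4$, and choose
$$0<b\le\min\{4\gamma_2\mu/(\lambda n)^2,\ \mu/(2\lambda n)\}.$$
Let $\theta(t)=\max\{\theta-\gamma_2bt,\ q/2\}$ and $\psi=x-\theta(t)p-b$. Initially $\psi<0$. Where $\psi>0$, we have $p>b$ and $u_{\theta(t)}\ge q/2$, so Eq. (12) gives
$$\mathcal L\psi\le M\psi+b(\lambda np-\mu)-2\gamma_2p^2+\gamma_2bp\le M\psi.$$
Here we used $b(\lambda np-\mu)\le\gamma_2p^2$, which holds for all $p$ by the choice of $b$. Hence $\psi\le0$.

Once $\theta(t)=q/2$, this says $w\le b-qp/2$. For $\lambda\ge2K/q$, Eq. (4) then gives
$$\mathcal Lp\le p(\lambda nb-\mu)+zp^2(K-\lambda q/2)\le-\mu p/2.$$

(ii) By Lemma 3, $\lambda z$ is uniformly as small as we wish. Hence $\lambda Szw$ is small, and $(1-y)\Gamma$ is close to $uG(u)\ge u_1G(u_1)>0$. Equation (4) gives $\mathcal Ly\le-u_1G(u_1)y/2$. Since $y$ is bounded and entire, $y\equiv0$. It follows that
$$\mathcal Lz=(1-z)\big[\mu-\lambda(1-q)z(1-z^{n-1})\big],\qquad 0\le z\le1/2.$$
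The right-hand side is positive on $[0,z_\mu)$ and negative on $(z_\mu,1/2]$. Comparison with the homogeneous solutions started from $0$ and $1/2$ in the distant past gives $z\equiv z_\mu$. ∎

### 3.5 Advancing and retreating fronts

We now compare $u$ and $u_\theta$ with moving profiles, in the manner of [6,7]. The lower bound holds for arbitrary initial states.

**Lemma 6.** *Let $0<a<\min\{q,x_{\rm R}\}$ and $s'<s(a)$. There are $\alpha,R>0$ and $u_1\in(\max\{q,x_{\rm R}\},1)$ such that the following hold for small $\varepsilon$ and all $t\ge1$.*

*(i) If $s'>0$ and $x(\cdot,0)\ge1-\alpha$ on $B_R$, then $u\ge u_1$ for $|\xi|\le s't$.*

*(ii) If $x(\cdot,0)\ge1-\alpha$ for $\xi_1\le-\ell$, then $u\ge u_1$ for $\xi_1\le s't-\ell-R$.*

*Proof.* Choose $s''\in(s',s(a))$ such that the solution of Eq. (11) with $s=s''$ turns above $\max\{q,x_{\rm R}\}$. Let $\chi:\mathbb R\to[0,1]$ be Lipschitz, equal to 1 within $\eta$ of $q$, and equal to 0 beyond distance $2\eta$. Put $g_\eta=g-\eta-K\chi$. By Eq. (14),
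$$\mathcal Lu\ge g_\eta(u)\quad\text{if }\lambda\eta^2\ge K\text{ and }\mu\le\eta.$$

The solution of Eq. (11) crosses the strip $|U-q|\le2\eta$ transversally, in time $O(\eta)$. Replacing $g$ by $g_\eta$ therefore changes it by $O(\eta)$ on bounded intervals. So, for a small fixed $\eta$, the modified solution $\Phi$ turns at some time $\zeta_0$, at a height $u_1\in(\max\{q,x_{\rm R}\},1)$ with $g_\eta(u_1)>0$. Extend $\Phi$ by $a$ to the left of 0 and by $u_1$ to the right of $\zeta_0$. Then $\Phi$ is nondecreasing and $C^{1,1}$, and
$$s''\Phi'-\Phi''\le g_\eta(\Phi)\quad\text{a.e. on }\{\Phi>a\}.$$

Put $\alpha=(1-u_1)/2$. Choose $R>\zeta_0+1+|s'|$ with $(d-1)/(R-1-\zeta_0)\le s''-s'$. By Eq. (15), there is $\tau\in(0,1)$ such that $u(\xi,\tau)\ge u_1$ whenever $x(\cdot,0)\ge1-\alpha$ on $B_1(\xi)$. By Lemma 2, $u\ge a$ for $t\ge\tau$. In the two cases, we take respectively
$$\varphi=\Phi\big(R-1+s'(t-\tau)-|\xi|\big),\qquad \varphi=\Phi\big(-\ell-1+s'(t-\tau)-\xi_1\big).$$
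In both cases, $\varphi\le u$ at $t=\tau$, and $\mathcal L\varphi\le g_\eta(\varphi)$ on $\{\varphi>a\}$. The latter set contains $\{\varphi>u\}$. Since $g_\eta$ is Lipschitz, the maximum principle gives $\varphi\le u$ for $t\ge\tau$, which implies both claims. ∎

**Lemma 7.** *Let $q<x_{\rm R}$, $s'>s(q)$, and $\Lambda\ge1$. There are $\theta\in(q,x_{\rm R})$ and $\zeta_0>0$ such that the following holds for small $\varepsilon$. If the initial state is $\Lambda$-regular and $f_0\le q$ on $\{e\cdot\xi\ge\ell\}$, where $|e|=1$, then for all $t\ge0$,*
$$x\le\theta p\quad\text{on }\{e\cdot\xi\ge\ell+\zeta_0+s't\}.$$

*Proof.* Choose $\theta\in(q,x_{\rm R})$ with $s(\theta)<s'$. The solution of Eq. (11) with $a=\theta$ and $s=s'$ overshoots. It still does so when $g$ is replaced by $g+\eta$, for a small $\eta\in(0,|g(\theta)|)$. Let $\Phi$ be this modified solution, with $\Phi(\zeta_0)=1$. Extend it by $\theta$ to the left of 0, and as a bounded $C^{1,1}$ function with $\Phi\ge1$ to the right of $\zeta_0$.

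The function $\varphi=\Phi(\ell+\zeta_0+s't-e\cdot\xi)$ satisfies $\varphi\ge u_\theta$ at $t=0$. It also satisfies $\mathcal L\varphi\ge g(\varphi)+\eta$ on $\{\varphi<1\}$.

On $\{u_\theta>\varphi\}$, we have $\varphi<1$ and $x>\theta p$. By Lemma 4 and Eqs. (12) and (13), $\mathcal Lu_\theta\le g(u_\theta)+\eta$ on this set. The maximum principle gives $u_\theta\le\varphi$, and $\varphi=\theta$ on the stated half-space. ∎

### 3.6 Classification of global dynamics

We can now classify the outcome by the size of the penalty.

**Theorem 1.** *Fix $n\ge2$, $d\ge1$, $c>0$, $q\in(0,1)$, and $\delta\in(\delta_-,\delta_+)$. Let $r$ and $\mu$ satisfy Eq. (5), and let $\delta_*$ be given by Eq. (9).*

1. *For $\delta<\delta_*$ and any $\Lambda\ge1$, the following holds for small $\varepsilon$. Every solution with a $\Lambda$-regular initial state for which $\{f_0>q\}$ is bounded, however large this set may be, converges uniformly to ${\rm N}$. In particular, ${\rm C}_\mu$ is not spatially dominant.*

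2. *For $\delta>\delta_*$, there are $\alpha,R>0$ such that the following holds for small $\varepsilon$. Every solution with $x(\cdot,0)\ge1-\alpha$ on $B_R$, whatever its initial state elsewhere, converges locally uniformly to ${\rm C}_\mu$. In particular, ${\rm C}_\mu$ is spatially dominant.*

*Proof.* 1. By Eq. (10) and Lemma 1, $q<x_{\rm R}$ and $s(q)<0$. Apply Lemma 7 with some $s'\in(s(q),0)$, in two opposite directions. After a finite time, the two half-spaces cover $\mathbb R^d$, and Lemma 5(i) applies. The choice $z_0=z_\mu$, with $f_0=1$ on a large ball and decreasing linearly to 0 outside it, shows that ${\rm C}_\mu$ is not spatially dominant.

2. Since $\int_q^1g>0$, any $a$ slightly below $\min\{q,x_{\rm R}\}$ has $\int_a^1g>0$, and hence $s(a)>0$. Apply Lemma 6(i) with $s'\in(0,s(a))$. By parabolic regularity, the time translates of the solution are precompact under locally uniform convergence. Each limit as $t\to\infty$ is an entire solution with $u\ge u_1$, and equals ${\rm C}_\mu$ by Lemma 5(ii). Spatial dominance follows because $z_\mu<\alpha/2$ for small $\varepsilon$. ∎

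The next result describes the dynamics behind this threshold.

**Theorem 2.** *In the setting of Theorem 1, let $\delta<\delta_{\rm p}$, and consider $\Lambda$-regular initial states.*

1. *Fix $f_0$. As $\varepsilon\to0$, $u=x+qz$ converges locally uniformly for $t>0$ to the unique continuous $\bar u$ with values in $[q,1]$ that solves, in the sense of distributions, the obstacle problem*
$$\mathcal L\bar u=g(\bar u)\,\mathbf 1_{\{\bar u>q\}},\qquad \bar u(\cdot,0)=\max\{f_0,q\}. \tag{18}$$
*On $\{\bar u>q\}$, we have $z\to0$ and $x\to\bar u$.*

2. *Let $\eta>0$. For small $\varepsilon$, suppose that $f_0=1$ for $\xi_1\le-\ell$ and $f_0\le q$ for $\xi_1\ge\ell$, for some $\ell$. Then, as $t\to\infty$, the solution tends to ${\rm C}_\mu$ uniformly on $\{\xi_1\le(s(q)-\eta)t\}$, and to ${\rm N}$ uniformly on $\{\xi_1\ge(s(q)+\eta)t\}$.*

*Proof.* 1. Along any sequence $\varepsilon\to0$, let $\theta\downarrow q$ slowly enough that Lemma 4 and Eq. (16) apply. Then $\tilde u=\max\{u_\theta,\theta\}$ satisfies $\mathcal L\tilde u\le K$. By Lemma 2, $0\le\tilde u-u\to0$ uniformly for $t$ bounded away from 0. Together with Eq. (15), this gives
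$$|u(\cdot,t+h)-E_hu(\cdot,t)|\le2Kh+o(1).$$
The function $E_hu(\cdot,t)$ has Lipschitz constant $O(h^{-1/2})$. Hence the functions $u$ are asymptotically equicontinuous in $\xi$, and then also in $t$. A subsequence converges locally uniformly for $t>0$ to a continuous $\bar u\ge q$ with $-2K\le\mathcal L\bar u\le K$.

By interior Sobolev estimates [16], $\partial_t\bar u$ and the second spatial derivatives of $\bar u$ are locally square integrable. They therefore vanish a.e. on the level set $\{\bar u=q\}$. On $\{\bar u>q\}$, Lemma 3 gives $\lambda z\to0$ locally uniformly, so Eqs. (12) and (13) give $\mathcal L\bar u=g(\bar u)$. The initial value is attained because
$$\max\{E_tf_0-2Kt,\ q\}\le\bar u(\cdot,t)\le E_t\max\{f_0,q\}+Kt.$$
For two solutions of Eq. (18), the inequality $g(q)<0$ gives
$$\mathcal L(\bar u_1-\bar u_2)\le g(\bar u_1)-g(\bar u_2)\le K(\bar u_1-\bar u_2)\quad\text{on }\{\bar u_1>\bar u_2\}.$$
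Thus the solution is unique, and the whole family converges.

2. Apply Lemma 6(ii) with $s'=s(q)-\eta/2$ and $a$ close to $q$. Apply Lemma 7 with $s'=s(q)+\eta/2$. Take points with $t\to\infty$ in either of the two stated regions, and translate them to the origin. Any limit is an entire solution, with $u\ge u_1$ in the first case and $x\le\theta p$ in the second. Lemma 5 identifies it as ${\rm C}_\mu$ or ${\rm N}$, respectively. ∎

## 4 Discussion

We studied whether opting out selects cooperation through spatial spread. Under compulsory participation, a cooperative region must withstand the defectors in the entire tail of its front. Under optional participation with high returns, the part of that tail below the break-even share $q$ leaves the game. For $\delta_*<\delta<\delta_0$, this reverses the outcome: defection is spatially dominant in the compulsory game, and cooperation is spatially dominant in the optional one.

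The gain is smaller than in the well-mixed argument of [2,3], where any penalty above $c/n$ suffices. For $n=5$ and $q=1/2$, we have $\delta_-=0.2c$, $\delta_*\approx0.357c$, and $\delta_0\approx0.467c$. For $n=100$ and $q=0.9$, the corresponding values are $0.01c$, $0.055c$, and $0.34c$. The fee now plays a part in equilibrium selection. A fully cooperative population keeps the share $1-q$ of the benefit $rc$, and Eq. (10) shows that $\delta_*$ is of the order of $c(1/n+1-q)$. Penalties of order $c/n$ thus suffice only if cooperators are left with a share of order $1/n$ or less.

Rewards cannot play the same role. By Eq. (5) of [3], a rare defector outperforms cooperators whenever the per capita reward is below $c$. The cooperative state is then unstable even in a well-mixed population, and so it cannot be spatially dominant.

Some restriction on the initial state in part 1 of Theorem 1 is necessary. Without defectors, Eq. (1) is a scalar bi-stable equation whose reaction term has positive integral for large $r$. A large block of cooperators surrounded by non-participants then spreads under any penalty [6]. Lemma 4 shows that a Lipschitz state with almost full participation never produces a border of this kind.

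Our results concern the limit of high returns with $n$ and $q$ fixed, and we have not estimated how large $r$ must be. The critical case $\delta=\delta_*$ remains open, as do moderate returns and unequal diffusion rates.

## Appendix A

We prove Lemma 1. At a turning point, $U''=-g(U)\le0$. Equality is impossible, because an orbit cannot reach a rest point in finite time. Hence a turning point lies above $x_{\rm R}$ and is a simple zero of $U'$. Since also $U''(0)>0$, both turning and overshooting persist under small changes of $a$, $s$, and $g$. If neither occurs, $U$ increases forever, and $(U,U')$ tends to $(x_{\rm R},0)$ or $(1,0)$.

While $U'>0$, write $U'=Y_s(U)$. Then
$$(Y_s^2/2)'=sY_s-g,\qquad Y_s(u)=\sqrt{2|g(a)|(u-a)}+\tfrac23s(u-a)+O\big((u-a)^{3/2}\big). \tag{19}$$
For $s'>s$, the difference $D=Y_{s'}-Y_s$ is positive near $a$ and satisfies
$$D'=s'-s+\frac{gD}{Y_sY_{s'}}.$$
As long as $Y_s>0$, it remains positive, and it increases on $[x_{\rm R},1)$. Consequently:

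$(*)$ If $Y_s>0$ on $(a,1)$, then every $s'>s$ overshoots.

Put $I_-=-\int_a^{x_{\rm R}}g>0$ and $I_+=\int_{x_{\rm R}}^1g>0$. For $s\ge0$, Eq. (19) gives $Y_s(x_{\rm R})^2\ge2I_-$, and the orbit overshoots if $s\sqrt{2I_-}\ge K$. For $s<0$, Eq. (19) gives $Y_s\le K/|s|$, whereas overshooting requires $Y_s(x_{\rm R})^2\ge2I_+$. Hence the infimum $s(a)$ of the overshooting values of $s$ is finite. By $(*)$, every $s>s(a)$ overshoots. Moreover, all overshooting orbits satisfy $Y_s(x_{\rm R})^2\ge2\min\{I_-,I_+\}$.

By persistence, the orbit for $s=s(a)$ neither overshoots nor turns. If it tended to $(x_{\rm R},0)$, the overshooting orbits with $s\downarrow s(a)$ would pass arbitrarily close to that point. By Eq. (19), they would cross $U=x_{\rm R}$ with arbitrarily small speed, a contradiction. So the orbit tends to $(1,0)$, and by $(*)$ no other value of $s$ has this property. Multiplying Eq. (11) by $U'$ and integrating gives
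$$s(a)\int_0^\infty U'^2=\int_a^1g .$$

For $s$ slightly below $s(a)$, the orbit comes close to $(1,0)$ by continuous dependence. By $(*)$, it can neither overshoot nor converge to $(1,0)$, so it turns at a height close to 1. Finally, overshooting at $s(a)+\eta$ and turning at $s(a)-\eta$ persist under small changes of $a$, for every small $\eta>0$. This proves that $s(a)$ is continuous. ∎

## References

1. Hauert C, De Monte S, Hofbauer J, Sigmund K (2002) Replicator dynamics for optional public good games. J Theor Biol 218:187–194
2. Sasaki T, Brännström Å, Dieckmann U, Sigmund K (2012) The take-it-or-leave-it option allows small penalties to overcome social dilemmas. Proc Natl Acad Sci USA 109:1165–1169
3. Sasaki T (2013) The evolution of cooperation through institutional incentives and optional participation. arXiv:1302.6742
4. Hofbauer J (1999) The spatially dominant equilibrium of a game. Ann Oper Res 89:233–251
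5. Hutson VCL, Vickers GT (1992) Travelling waves and dominance of ESS's. J Math Biol 30:457–471
6. Aronson DG, Weinberger HF (1978) Multidimensional nonlinear diffusion arising in population genetics. Adv Math 30:33–76
7. Fife PC, McLeod JB (1977) The approach of solutions of nonlinear diffusion equations to travelling front solutions. Arch Ration Mech Anal 65:335–361
8. Szabó G, Hauert C (2002) Phase transitions and volunteering in spatial public goods games. Phys Rev Lett 89:118101
9. Wakano JY, Nowak MA, Hauert C (2009) Spatial dynamics of ecological public goods. Proc Natl Acad Sci USA 106:7910–7914
10. Korolev KS (2013) The fate of cooperation during range expansions. PLoS Comput Biol 9:e1002994
11. Barton NH (1979) The dynamics of hybrid zones. Heredity 43:341–359
12. Nadin G, Strugarek M, Vauchelet N (2018) Hindrances to bistable front propagation: application to Wolbachia invasion. J Math Biol 76:1489–1533
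13. Strugarek M, Vauchelet N (2016) Reduction to a single closed equation for 2-by-2 reaction-diffusion systems of Lotka–Volterra type. SIAM J Appl Math 76:2060–2080
14. Girardin L, Débarre F (2021) Demographic feedbacks can hamper the spatial spread of a gene drive. J Math Biol 83:67
15. Caffarelli LA (1998) The obstacle problem revisited. J Fourier Anal Appl 4:383–402
16. Lieberman GM (1996) Second Order Parabolic Differential Equations. World Scientific, Singapore
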